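\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[text={17.5cm,25cm},centering]{geometry}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\boojum}{\mathbf{Boojum}}
\newcommand{\logdir}{\mathbf{LogDir}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Fractional sample sizes for the Dirichlet distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
The shape parameter $m$ of the conjugate prior of the Dirichlet distribution counts observations, yet it is a real number. We show that a non-zero $m$ is the sample size of an actual experiment if and only if $m\geq1$. More generally, with $K$ unknown Dirichlet parameters and known ones summing to $c$, the condition is $m\geq(K-1)/(K-1+2c)$.
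\end{abstract}

\section{Basic definitions}
A conjugate prior in an exponential family is commonly read as the trace of an earlier sample (see, e.g.,~\cite{dy}). For the Dirichlet distribution with parameter $x\in\R_+^K$, where $K\geq2$ and $\R_+\triangleq(0,\infty)$, that prior is the $\boojum(m,r)$ distribution of Andreoli~\cite{andreoli}. Its density is proportional to $\B(x)^{-m}e^{-\inner{r}{x}}$, where $\B$ is the multivariate Beta function. By Theorem~1 in~\cite{andreoli}, for $m>0$ it is proper exactly when $r$ lies in the open convex set
\[
\Omega_m\triangleq\{r\in\R^K\mid T(r)<1\}
\qquad\text{where}\qquad
T(r)\triangleq\sum_ke^{-r_k/m}.
\]
Each Dirichlet observation adds $1$ to $m$. Is there an experiment which adds $\frac32$, or $\frac12$?

An experiment which adds $m$ has a likelihood proportional to $\B(x)^{-m}e^{-\inner{R}{x}}$ for some statistic $R$. Integrating over the sample space shows that $\B^m$ is then a Laplace transform, and conversely such a representation defines an experiment. We also allow the Dirichlet distribution to have further parameters, which are known and sum to $c\geq0$. The setting of~\cite{andreoli} is $c=0$.
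\begin{definition}
Let $\B_c(x)\triangleq\frac{\prod_k\Gamma(x_k)}{\Gamma(c+\sum_kx_k)}$, so that $\B=\B_0$. A real number $m$ is \emph{admissible} for $(K,c)$ if there is a positive measure $\nu_m$ on $\R^K$, necessarily unique, such that
\[
\B_c(x)^m=\int e^{-\inner{r}{x}}\nu_m(\mathrm{d}r)\qquad\text{for all }x\in\R_+^K.
\]
In that case, $\logdir_c(m,x)$ denotes the probability distribution $\B_c(x)^{-m}e^{-\inner{r}{x}}\nu_m(\mathrm{d}r)$.
\end{definition}
Every positive integer $N$ is admissible: $\logdir_c(N,x)$ is the law of the sufficient statistic $(-\sum_n\log y_{nk})_{k\leq K}$ of $N$ Dirichlet observations $y_1,\ldots,y_N$.

The positive admissible values form the J{\o}rgensen set of the family~\cite{jorgensen,casalis}. The classical example is Gindikin's theorem~\cite{gindikin}, which gives the possible degrees of freedom of a Wishart distribution. To our knowledge, the set has not been determined for the Dirichlet family, even for $K=2$. The closest result is due to Yahata (Theorem~A in~\cite{yahata}, negative multinomial type), following work of Letac~\cite{letac}: for $\lambda>0$, the function
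\begin{equation}
\label{eqn:yahata}
z\in\R_+^K\;\mapsto\;\frac{\prod_kz_k^{z_k}}{(\lambda+\sum_kz_k)^{\lambda+\sum_kz_k}}
\end{equation}
is a Laplace transform if and only if $\lambda\geq\frac{K-1}{2}$. Its existence part is the limit $c\to\infty$ of Theorem~\ref{thm:main} below. We borrow a device from that paper for the case $m<1$. The case $m>1$, which is the one relevant to $\boojum$, needs a different argument.

\section{Study of existence}
The admissible values are given by the next theorem and pictured in Figure~\ref{fig:existence}.
\begin{theorem}
\label{thm:main}
Let $K\geq2$ and $c\geq0$. A real number $m$ is admissible for $(K,c)$ if and only if
\[
m=0\qquad\text{or}\qquad m\geq m^*\triangleq\frac{K-1}{K-1+2c}.
\]
In particular, for $m>0$, the power $\B^m$ of the Beta function is completely monotone on $\R_+^K$ if and only if $m\geq1$.
\end{theorem}
\begin{figure}[ht]
\begin{center}
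\begin{tikzpicture}[xscale=3,yscale=1.8]
\fill[blue!15] plot[domain=0:2,samples=60] (\x,{1/(1+2*\x)}) -- (2,1.7) -- (0,1.7) -- cycle;
\draw[blue,thick] plot[domain=0:2,samples=60] (\x,{1/(1+2*\x)});
\draw[dashed] (0,1) node[left] {$1$} -- (2,1);
\draw[dotted] (0,.5) node[left] {$\frac12$} -- (.5,.5) -- (.5,0) node[below] {$\frac12$};
\draw[->] (0,0) -- (2.1,0) node[right] {$\frac{c}{K-1}$};
\draw[->] (0,0) -- (0,1.85) node[above] {$m$};
\node at (1.2,1.35) {Section~\ref{sec:above}};
\node at (1.2,.68) {Section~\ref{sec:below}};
\end{tikzpicture}
\end{center}
\caption{\label{fig:existence}The positive admissible sample sizes (shaded, boundary included), and where they are constructed.}
\end{figure}
The value $m=0$ corresponds to the point mass at the origin. The other cases are Lemmas~\ref{lem:necessary}, \ref{lem:above} and~\ref{lem:below}.

Write $\LL$ for the class of Laplace transforms of positive measures on a closed positive orthant, in any number of variables. It is stable under products, under convergent sums with non-negative coefficients, and under affine substitutions whose linear coefficients are non-negative. It contains $(z+b)^{-p}$ for $p>0$.

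We say that a positive function $g$ on a half-line has \emph{kernel} $\chi$ if $(\log g)''(z)=\int_0^\infty e^{-zw}w\chi(w)\dd w$. The kernel of a product is the sum of the kernels. The following criterion is a standard tool for ratios of Gamma functions (see, e.g.,~\cite{karp}).
\begin{lemma}
\label{lem:kernel}
Suppose that $g(z)\to1$ as $z\to\infty$, and that $g$ has a kernel $\chi\geq0$ with $\chi(w)=O(w)$ near $0$. Then
\[
\log g(z)=\int_0^\infty e^{-zw}\frac{\chi(w)}{w}\dd w,
\]
and $g^p-1\in\LL$ for every $p>0$.
\end{lemma}
\begin{proof}
The two sides have the same second derivative and both vanish at infinity, so they are equal. Thus $\log g\in\LL$, and $g^p-1=\sum_{n\geq1}(p\log g)^n/n!$ is in $\LL$.
\end{proof}
For $m>0$ we use a rescaled power of the Gamma function,
\[
\Gamma_m(z)\triangleq(2\pi)^{\frac{1-m}{2}}\,m^{z-\frac m2}\,\Gamma(z/m)^m,
\]
so that $\Gamma_1=\Gamma$. The functional equation of $\Gamma$ and Stirling's formula give, for fixed real $b$,
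\begin{equation}
\label{eqn:gamma-m}
\Gamma_m(z+m)=z^m\Gamma_m(z),
\qquad
\Gamma_m(z+b)\sim z^{b+\frac{1-m}{2}}\,\Gamma(z)\quad(z\to\infty).
\end{equation}
The digamma function $\Psi$ satisfies $\Psi'(z)=\int_0^\infty e^{-zw}\frac{w}{1-e^{-w}}\dd w$. Hence
\begin{equation}
\label{eqn:kernels}
\Gamma_m(z+b)\text{ has kernel }\frac{me^{-bw}}{1-e^{-mw}},
\qquad\text{while}\qquad
(z+b)^{p}\text{ has kernel }-pe^{-bw}.
\end{equation}
The next two lemmas reduce the construction of $\nu_m$ to the smallest possible $c$ and to $K=2$.
\begin{lemma}
\label{lem:raise-c}
If $m>0$ is admissible for $(K,c)$, then it is admissible for $(K,c+b)$ for every $b>0$.
\end{lemma}
\begin{proof}
The function $g(z)\triangleq(z+b)^b\Gamma(z)/\Gamma(z+b)$ tends to $1$. Its kernel $\frac{1-e^{-bw}}{1-e^{-w}}-be^{-bw}$ is $O(w)$, and it is non-negative because $1-e^{-w}\leq w$ and $1-e^{-bw}\geq bwe^{-bw}$. With $z=c+\sum_kx_k$, we have $\B_{c+b}(x)^m=\B_c(x)^m(z+b)^{-mb}g(z)^m$, and Lemma~\ref{lem:kernel} applies.
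\end{proof}
\begin{lemma}
\label{lem:raise-K}
If $m>0$ is admissible for $(2,d)$, then it is admissible for $(K,(K-1)d)$ for every $K\geq2$. For $K\geq3$, the corresponding measure $\nu_m^{(K)}$ is the image of
\[
\nu_m^{(K-1)}(\mathrm{d}r')\otimes e^{-(K-2)d\,u}\,\nu_m^{(2)}(\mathrm{d}u,\mathrm{d}v)
\]
under the surjective linear map $\Phi(r',u,v)\triangleq(r'_1+u,\ldots,r'_{K-1}+u,v)$, which satisfies
\begin{equation}
\label{eqn:T-Phi}
T(\Phi(r',u,v))=e^{-u/m}T(r')+e^{-v/m}.
\end{equation}
\end{lemma}
\begin{proof}
Use induction on $K$, raising to the power $m$ the identity
\begin{equation}
\label{eqn:chain}
\B_{(K-1)d}(x)=\B_{(K-2)d}(x_1,\ldots,x_{K-1})\;\B_d\Bigl((K-2)d+\sum_{k<K}x_k,\;x_K\Bigr).
\end{equation}
Equation~\eqref{eqn:T-Phi} follows from the definition of $T$.
\end{proof}

\subsection{The case $m<m^*$}
\begin{lemma}
\label{lem:necessary}
If $m\neq0$ is admissible, then $m\geq m^*$ and $\nu_m$ is carried by $\{T\leq1\}$.
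\end{lemma}
\begin{proof}
A Laplace transform is log-convex, and $\partial_1^2\log\B_c(x)=\Psi'(x_1)-\Psi'(c+\sum_kx_k)>0$. Hence $m>0$.

Let $p_x(r)\triangleq\B_c(x)^{-m}e^{-\inner{r}{x}}$, so that $\int p_x\dd\nu_m=1$. As in the proof of Lemma~6 in~\cite{andreoli}, write $x=st$ with $s>0$ and $t$ in the open simplex, and set
\[
\tau_k(r)\triangleq\frac{e^{-r_k/m}}{T(r)},
\qquad
D(t,r)\triangleq\sum_kt_k\log\frac{t_k}{\tau_k(r)},
\qquad
Q(t,r)\triangleq\sum_kt_k\log t_k+\frac{\inner{r}{t}}{m}=D(t,r)-\log T(r).
\]
By Stirling's formula,
\begin{equation}
\label{eqn:stirling}
p_{st}(r)\asymp s^Me^{-msQ(t,r)}
\qquad\text{where}\qquad
M\triangleq m\Bigl(\frac{K-1}{2}+c\Bigr).
\end{equation}
The implied constants are uniform in $s\geq1$, in $r\in\R^K$, and in $t$ ranging over a compact subset of the open simplex.

Suppose $T(r_0)>1$ and take $t=\tau(r_0)$. Then $Q(t,\cdot)\leq-\epsilon<0$ on a neighbourhood of $r_0$, so $p_{st}\to\infty$ uniformly on that neighbourhood as $s\to\infty$. It must therefore be $\nu_m$-null. This proves that $\nu_m$ is carried by $\{T\leq1\}$.

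Now let $A$ be the part of the simplex where all $t_k\geq\frac1{2K}$, with the measure $\mathrm{d}t=\mathrm{d}t_1\cdots\mathrm{d}t_{K-1}$. Let $t\in A$ and $T(r)\leq1$, so that all $r_k>0$. We have two lower bounds, the second by Pinsker's inequality:
\[
mQ(t,r)\geq-m\log K+\frac{1}{2K}\sum_kr_k,
\qquad
Q(t,r)\geq D(t,r)\geq\frac12\sum_{k<K}(t_k-\tau_k(r))^2.
\]
In~\eqref{eqn:stirling}, write $sQ=Q+(s-1)Q$ and apply one bound to each term. A Gaussian integral then gives, for $s\geq2$ and a constant $C$ independent of $s$ and $r$,
\[
\int_Ap_{st}(r)\dd t\leq C\,s^{M-\frac{K-1}{2}}\exp\Bigl(-\frac1{2K}\sum_kr_k\Bigr).
\]
Integrating against $\nu_m$, we get $0<\int_A\mathrm{d}t\leq Cs^{M-\frac{K-1}{2}}\B_c(\frac1{2K},\ldots,\frac1{2K})^m$ for all $s\geq2$. Hence $M\geq\frac{K-1}{2}$, that is, $m\geq m^*$.
\end{proof}

\subsection{The case $1<m$}
\label{sec:above}
The main work is for $K=2$, $c=0$ and $1<m\leq2$. We write
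\[
m=1+2\beta\quad\text{with}\quad0<\beta\leq\tfrac12,
\qquad\text{and}\qquad
S\triangleq X+Y\quad\text{for }X,Y>0.
\]
The Beta function satisfies $\B(x,y)=\B(x+1,y)+\B(x,y+1)$. Its $m$-th power satisfies this relation only up to a defect. We show that the defect belongs to $\LL$, and then recover $\B^m$ by summing defects over Pascal's triangle.

Let $\LL^\circ\subset\LL$ consist of the transforms of the measures equivalent to Lebesgue measure on $\Omega_1=\{(u,v)\mid e^{-u}+e^{-v}<1\}$. This class is stable under positive multiples, under shifts of the variables, and under their exchange. Since $\Omega_1+[0,\infty)^2=\Omega_1$, we also have, whenever the sum converges,
\begin{equation}
\label{eqn:rule}
f_0,f_1,\ldots\in\LL^\circ\quad\text{and}\quad h_1,h_2,\ldots\in\LL
\qquad\Longrightarrow\qquad
f_0+\sum_{n\geq1}f_nh_n\in\LL^\circ.
\end{equation}
Below, $(z)_n\triangleq z(z+1)\cdots(z+n-1)$.
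\begin{lemma}
\label{lem:series}
There are coefficients $\alpha_n>0$ such that, for all $w>0$,
\[
w^{-1-2\beta}=e^{-(1+\beta)w}\sum_{n\geq0}\alpha_n(1-e^{-w})^{n-1-2\beta}.
\]
\end{lemma}
\begin{proof}
Let $z=1-e^{-w}\in(0,1)$, so that $w=\sum_{n\geq1}z^n/n$. We have
\[
z\frac{\mathrm{d}}{\mathrm{d}z}\log\frac wz=\frac{e^w-1}{w}-1=\int_0^1\bigl((1-z)^{-\theta}-1\bigr)\dd\theta=\sum_{n\geq1}\gamma_nz^n
\qquad\text{where}\qquad
\gamma_n\triangleq\int_0^1\frac{(\theta)_n}{n!}\dd\theta.
\]
Since $(\theta)_n\leq\theta\,n!$ on $[0,1]$, we have $\gamma_n\leq\frac12$. As $w/z\to1$ when $z\to0$,
\[
\log\Bigl(e^{(1+\beta)w}\bigl(\tfrac zw\bigr)^{1+2\beta}\Bigr)=\sum_{n\geq1}\bigl(1+\beta-(1+2\beta)\gamma_n\bigr)\frac{z^n}{n}.
\]
All the coefficients on the right are positive. So are those of the exponential of this series, which we take as $\sum_n\alpha_nz^n$.
\end{proof}
\begin{lemma}
\label{lem:H}
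The function $Y^{-\beta}H(X,Y)$ belongs to $\LL^\circ$, where
\[
H(X,Y)\triangleq\bigl(S^{2\beta}-X^{2\beta}\bigr)\frac{\Gamma(X+1-\beta)\Gamma(Y)}{\Gamma(S+1+\beta)}.
\]
\end{lemma}
\begin{proof}
Consider first a convergent integral
\begin{equation}
\label{eqn:curve}
I(X,Y)=\int_0^1p^X(1-p)^Y\varphi(p)\dd p\qquad\text{with }\varphi>0.
\end{equation}
It is the transform of a measure on the curve $e^{-u}+e^{-v}=1$ with a positive density with respect to $\mathrm{d}u$. Multiplying by $Y^{-\beta}$ convolves that measure, in the $v$ direction, with the positive density $w^{\beta-1}/\Gamma(\beta)$ on $w>0$. Hence $Y^{-\beta}I\in\LL^\circ$. This settles $\beta=\frac12$, where $H=\B(X+\frac12,Y+1)$.

Let $\beta<\frac12$. For $P,P'>0$ and $\epsilon>-1$, $\epsilon\neq0$, we have
\begin{equation}
\label{eqn:euler}
\int_0^\infty(e^{-Pw}-e^{-P'w})(1-e^{-w})^{\epsilon-1}\dd w=\Gamma(\epsilon)\left(\frac{\Gamma(P)}{\Gamma(P+\epsilon)}-\frac{\Gamma(P')}{\Gamma(P'+\epsilon)}\right).
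\end{equation}
For $\epsilon>0$ this is Euler's integral, and the identity extends because the left-hand side is analytic on $\operatorname{Re}\epsilon>-1$. Insert Lemma~\ref{lem:series} into the classical formula
\[
S^{2\beta}-X^{2\beta}=\frac{2\beta}{\Gamma(1-2\beta)}\int_0^\infty(e^{-Xw}-e^{-Sw})\,w^{-1-2\beta}\dd w.
\]
All terms are positive, so we may integrate them one by one. The $n$-th integral is~\eqref{eqn:euler} with $P=X+1+\beta$, $P'=P+Y$ and $\epsilon=n-2\beta$. For these values,
\[
\frac{\Gamma(X+1-\beta)\Gamma(Y)}{\Gamma(S+1+\beta)}=\frac{\Gamma(P+\epsilon)\Gamma(Y)}{(X+1-\beta)_n\,\Gamma(P')},
\]
and the product of this quantity with~\eqref{eqn:euler} is $\Gamma(\epsilon)\bigl(\B(P,Y)-\B(P+\epsilon,Y)\bigr)/(X+1-\beta)_n$. Therefore
\[
H(X,Y)=\frac{2\beta}{\Gamma(1-2\beta)}\sum_{n\geq0}\frac{\alpha_n}{(X+1-\beta)_n}\int_0^1p^{X+\beta}(1-p)^{Y-1}\;\Gamma(n-2\beta)\bigl(1-p^{n-2\beta}\bigr)\dd p.
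\]
The factors $\Gamma(n-2\beta)$ and $1-p^{n-2\beta}$ are both positive for $n\geq1$, and both negative for $n=0$. So each integral has the form~\eqref{eqn:curve}. Since $1/(X+1-\beta)_n$ belongs to $\LL$ and equals $1$ for $n=0$, we conclude by~\eqref{eqn:rule}.
\end{proof}
\begin{lemma}
\label{lem:F}
For $1<m\leq2$, the function $F(X,Y)\triangleq\Gamma_m(X)\Gamma_m(Y)/\Gamma_m(S)$, which is a constant multiple of $\B(\frac Xm,\frac Ym)^m$, belongs to $\LL^\circ$.
\end{lemma}
\begin{proof}
Define the defect $W(X,Y)\triangleq F(X,Y)-F(X+m,Y)-F(X,Y+m)$. By~\eqref{eqn:gamma-m},
\[
W(X,Y)=(S^m-X^m-Y^m)\frac{\Gamma_m(X)\Gamma_m(Y)}{\Gamma_m(S+m)}.
\]
Since $S^m-X^m-Y^m=X(S^{2\beta}-X^{2\beta})+Y(S^{2\beta}-Y^{2\beta})$, we have $W(X,Y)=E(X,Y)+E(Y,X)$, where
\[
E(X,Y)\triangleq g_1(X)\,g_2(Y)\,g_3(S)\;Y^{-\beta}H(X,Y)
\]
and
\[
g_1(z)\triangleq\frac{z\,\Gamma_m(z)}{\Gamma(z+1-\beta)},
\qquad
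g_2(z)\triangleq\frac{z^\beta\,\Gamma_m(z)}{\Gamma(z)},
\qquad
g_3(z)\triangleq\frac{\Gamma(z+1+\beta)}{\Gamma_m(z+m)}.
\]
By~\eqref{eqn:gamma-m}, each $g_i$ tends to $1$ at infinity. Their kernels follow from~\eqref{eqn:kernels}, and are non-negative for the reasons indicated:
\begin{align*}
\chi_2(w)&=\frac12\Bigl(m\coth\frac{mw}{2}-\coth\frac w2\Bigr)&&\text{($z\coth z$ is increasing),}\\
\chi_1(w)&=\chi_2(w)+\frac{1-e^{-(1-\beta)w}}{1-e^{-w}}-(1-\beta)&&\text{($1-e^{-z}$ is concave),}\\
\chi_3(w)&=\frac{e^{-mw/2}}{2}\Bigl(\frac{1}{\sinh(w/2)}-\frac{m}{\sinh(mw/2)}\Bigr)&&\text{($z/\sinh z$ is decreasing).}
\end{align*}
All three are $O(w)$ near $0$. By Lemma~\ref{lem:kernel}, $g_1(X)g_2(Y)g_3(S)-1\in\LL$. By Lemma~\ref{lem:H} and~\eqref{eqn:rule}, $E$ belongs to $\LL^\circ$, and so does $W$.

Iterating the definition of $W$ gives, for every $N\geq1$,
\[
F(X,Y)=\sum_{i+j<N}\binom{i+j}{i}W(X+mi,Y+mj)+\sum_{i+j=N}\binom NiF(X+mi,Y+mj).
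\]
With $x=X/m$ and $y=Y/m$, the last sum is a constant multiple of
\[
\sum_{i+j=N}\binom Ni\B(x+i,y+j)^m\leq\epsilon_N^{m-1}\sum_{i+j=N}\binom Ni\B(x+i,y+j)=\epsilon_N^{m-1}\B(x,y),
\]
where $\epsilon_N\triangleq\int_0^1\max(p,1-p)^Np^{x-1}(1-p)^{y-1}\dd p$. By dominated convergence $\epsilon_N\to0$, and $m>1$, so this remainder vanishes in the limit. Hence $F(X,Y)=\sum_{i,j\geq0}\binom{i+j}{i}W(X+mi,Y+mj)$, which belongs to $\LL^\circ$ by~\eqref{eqn:rule}.
\end{proof}
\begin{lemma}
\label{lem:above}
Every $m>1$ is admissible for every $(K,c)$. When $c=0$, the measure $\nu_m$ is equivalent to Lebesgue measure on $\Omega_m$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:raise-c} we may take $c=0$. For $K=2$ and $m\leq2$, the claim is Lemma~\ref{lem:F}, since $\Omega_m=m\Omega_1$. For the other cases we use a consequence of Fubini's theorem: a surjective linear map sends a measure equivalent to Lebesgue measure on an open set to one equivalent to Lebesgue measure on the image of that set.

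For $K=2$ and $m>2$, let $n=\lceil m/2\rceil$, so that $1<m/n\leq2$. Then $\nu_m$ is the $n$-fold convolution of $\nu_{m/n}$, and by convexity the sum of $n$ copies of $\Omega_{m/n}$ is $\Omega_m$.

For $K\geq3$, use induction and Lemma~\ref{lem:raise-K} with $d=0$. By~\eqref{eqn:T-Phi}, $\Phi$ maps the product of the sets $\Omega_m$ of dimensions $K-1$ and $2$ into that of dimension $K$. It is onto: given $r\in\Omega_m$, take $v=r_K$, choose $u$ with $\sum_{k<K}e^{-r_k/m}<e^{-u/m}<1-e^{-v/m}$, and put $r'_k=r_k-u$.
\end{proof}

\subsection{The case $m^*\leq m\leq1$}
\label{sec:below}
For $0<m<1$, let $a\triangleq\frac{1-m}{2}$. By~\eqref{eqn:gamma-m} and~\eqref{eqn:kernels}, the function $\Gamma_m(z-a)/\Gamma(z)$ on $z>a$ tends to $1$ and has kernel $w\kappa(w)$, where
\[
\kappa(w)\triangleq\frac{e^{w/2}}{2w}\Bigl(\frac{m}{\sinh(mw/2)}-\frac{1}{\sinh(w/2)}\Bigr).
\]
For $m>1$ this function is negative, which is why the argument below does not cover the previous case.
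\begin{lemma}
\label{lem:kappa}
For $0<m<1$, the function $\kappa$ is positive and increasing on $\R_+$.
\end{lemma}
\begin{proof}
Let $L(z)\triangleq\coth z-\frac1z$ and $\ell(z)\triangleq L(z)+L(z)\coth z$. The derivative of $z/\sinh z$ is $-ze^{-z}\ell(z)$. Hence
\[
\kappa(2z)=\frac{e^z}{4z^2}\Bigl(\frac{mz}{\sinh mz}-\frac{z}{\sinh z}\Bigr)=\frac14\int_m^1\theta\,e^{(1-\theta)z}\,\ell(\theta z)\dd\theta,
\]
and it suffices to show that $\ell$ is positive and increasing. This holds for $L$, since $L(0+)=0$ and $L'(z)=z^{-2}-\sinh^{-2}z>0$. Moreover
\[
L(z)\coth z=1-\frac{\sinh z\cosh z-z}{z\sinh^2z}=1-2\,\frac{\sum_{n\geq1}\frac{1}{2n+1}\frac{(2z)^{2n}}{(2n)!}}{\sum_{n\geq1}\frac{(2z)^{2n}}{(2n)!}}.
\]
The last quotient is the mean of $\frac1{2n+1}$ under weights proportional to $\frac{(2z)^{2n}}{(2n)!}$. Its derivative with respect to $\log z$ is the covariance of $\frac{1}{2n+1}$ and $2n$, which is negative. So $L(z)\coth z$ is increasing too.
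\end{proof}
The next proof separates the even and odd terms of an exponential series. This device is Yahata's (Lemma~7.14 in~\cite{yahata}), who applies it to the remainder in Stirling's formula. We apply it to the transform of $\kappa$.
\begin{lemma}
\label{lem:critical}
Let $0<m<1$ and $d=a/m$. Then $m$ is admissible for $(2,d)$. The restriction of $\nu_m$ to $\{T=1\}$ has Laplace transform $C_m\B(mx_1+a,mx_2+a)$, where $C_m\triangleq\sqrt m\,(2\pi)^{-a}$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:kernel} and~\ref{lem:kappa}, $\Gamma_m(z-a)=\Gamma(z)e^{\rho(z)}$ for $z>a$, where $\rho(z)\triangleq\int_0^\infty e^{-zw}\kappa(w)\dd w$. With $U=mx_1+a$ and $V=mx_2+a$, we get
\[
\B_d(x)^m=C_m\frac{\Gamma_m(U-a)\Gamma_m(V-a)}{\Gamma_m(U+V-a)}=C_m\,\B(U,V)\,e^{h}
\qquad\text{where}\qquad
h\triangleq\rho(U)+\rho(V)-\rho(U+V).
\]
We claim that $h^2$ and $\B h$ belong to $\LL$, as functions of $(U,V)$.
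\begin{itemize}
\item In the expansion of $h^2$, the three squares belong to $\LL$. Half the sum of the cross terms is $\rho(U)\rho(V)-(\rho(U)+\rho(V))\rho(U+V)$. This is the transform of the symmetric function on $\R_+^2$ which equals $\kappa(v)(\kappa(u)-\kappa(u-v))$ for $u>v$. That function is non-negative by Lemma~\ref{lem:kappa}.
\item $\B(U,V)$ is the transform of a measure on the curve $e^{-u}+e^{-v}=1$. According as the curve is parametrised by $v$, by $u$ or by $u-v$, this measure is $\frac{\mathrm{d}v}{1-e^{-v}}$, $\frac{\mathrm{d}u}{1-e^{-u}}$ or $\mathrm{d}(u-v)$. Hence, with $p=e^{-u}$ and $q=e^{-v}$, the product $\B h$ is the transform of the function on $\Omega_1$ given by
\[
\frac{1}{1-q}\,\kappa\Bigl(\log\frac{1-q}{p}\Bigr)+\frac{1}{1-p}\,\kappa\Bigl(\log\frac{1-p}{q}\Bigr)-\kappa\Bigl(\log\frac{1}{p+q}\Bigr).
\]
Since $(1-q)(p+q)-p=q(1-p-q)>0$, Lemma~\ref{lem:kappa} shows that the first term exceeds the one subtracted.
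\end{itemize}
It follows that
\[
\B e^h=\B+\sum_{n\geq1}\frac{\B\,(h^2)^n}{(2n)!}+\sum_{n\geq0}\frac{(\B h)(h^2)^n}{(2n+1)!}\;\in\;\LL.
\]
The measure of $h^2$ has no atom at the origin, so every term except the first comes from a measure carried by the open set $\Omega_1$. The first comes from a measure on its boundary. Returning to the variable $x$ tilts these measures and dilates them by $m$, which gives both assertions.
\end{proof}
\begin{lemma}
\label{lem:below}
If $m^*\leq m\leq1$, then $m$ is admissible for $(K,c)$.
\end{lemma}
\begin{proof}
The case $m=1$ is that of one observation. For $m<1$, let $d=\frac{1-m}{2m}$. The condition $m\geq m^*$ reads $c\geq(K-1)d$. Apply Lemmas~\ref{lem:critical}, \ref{lem:raise-K} and~\ref{lem:raise-c} in turn.
\end{proof}
This completes the proof of Theorem~\ref{thm:main}. To recover~\eqref{eqn:yahata}, fix $\lambda\geq\frac{K-1}2$ and take $c=\lambda/m$. Then $m\geq m^*$, so $\prod_k\Gamma_m(z_k)/\Gamma_m(\lambda+\sum_kz_k)$ is completely monotone for every $m>0$. As $m\to0$ we have $\Gamma_m(z)\to\sqrt{2\pi}\,z^ze^{-z}$, and complete monotonicity passes to the limit.

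\section{Characterisation of the distribution}
We first return to the $\boojum$ distribution. Its domain of properness is exactly the region filled by a sample of real size $n>1$.
\begin{theorem}
\label{thm:conjugacy}
Let $n\geq1$ be real and let $R\mid x\sim\logdir_0(n,x)$.
\begin{enumerate}
\item Under a proper prior $\boojum(m,r)$, the posterior is $\boojum(m+n,r+R)$.
\item Under the flat prior, the formal posterior is $\boojum(n,R)$. It is almost surely improper if $n=1$, and almost surely proper if $n>1$.
\item If $n>1$, then for each $x$ the law of $R$ is equivalent to Lebesgue measure on $\{r\mid\boojum(n,r)\text{ is proper}\}$.
\end{enumerate}
For $n<1$ with $n\neq0$, no experiment has a likelihood proportional to $\B(x)^{-n}e^{-\inner{R}{x}}$.
\end{theorem}
\begin{proof}
The posteriors are given by Bayes' formula. By Theorem~1 in~\cite{andreoli}, $\boojum(n,r)$ is proper if and only if $r\in\Omega_n$. For $n=1$, we have $R=-\log y$ with $y$ in the simplex, so $R\notin\Omega_1$. For $n>1$, use Lemma~\ref{lem:above}. The last assertion follows from Lemma~\ref{lem:necessary}.
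\end{proof}
When $c>0$, the smallest sample is a proper fraction of an observation. With an explicit probability, it amounts to an ordinary Dirichlet observation with modified parameters.
\begin{theorem}
\label{thm:threshold}
Let $c>0$, $m=m^*$, $a=\frac{1-m}{2}$ and $R\sim\logdir_c(m,x)$. Write $mx+a$ for the vector $(mx_k+a)_k$. Then
\[
\mathbb{P}[T(R)=1]=\Bigl(\frac{\sqrt m}{(2\pi)^a}\Bigr)^{K-1}\frac{\B(mx+a)}{\B_c(x)^m},
\]
and, conditionally on this event, $(e^{-R_k/m})_k\sim\mathbf{Dirichlet}(mx+a)$.
\end{theorem}
\begin{proof}
We show that the restriction of $\nu_m$ to $\{T=1\}$ has transform $C_m^{K-1}\B(mx+a)$. For $K=2$, this is Lemma~\ref{lem:critical}. For $K\geq3$, use Lemma~\ref{lem:raise-K} with $d=a/m$. Both factors of the product measure are carried by $\{T\leq1\}$. So, by~\eqref{eqn:T-Phi}, the image of a point has $T=1$ exactly when both its components do. By induction, the transform we seek is
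\[
C_m^{K-2}\,\B\bigl((mx_k+a)_{k<K}\bigr)\cdot C_m\,\B\Bigl((K-1)a+m\sum_{k<K}x_k,\;mx_K+a\Bigr)=C_m^{K-1}\B(mx+a).
\]
The restriction is therefore the image of the measure $C_m^{K-1}\prod_ky_k^{a-1}\dd y$ on the simplex under $y\mapsto-m\log y$. Multiply by $\B_c(x)^{-m}e^{-\inner{r}{x}}$ to conclude.
\end{proof}
Fractional samples can be extracted from ordinary data without knowing $x$. The link between such reductions and convolution is classical (see, e.g.,~\cite{ehm}, and Theorem~2 in~\cite{thinning}), and Theorem~\ref{thm:main} turns it into an explicit criterion. The thinning recipes for the Beta distribution in~\cite{thinning} have a single unknown parameter, whereas here $K\geq2$.
\begin{theorem}
\label{thm:split}
Let $m,m'\geq m^*$ and $R\sim\logdir_c(m,x)$.
\begin{enumerate}
\item There is a randomisation of $R$, not depending on $x$, with law $\logdir_c(m',x)$ for all $x$ if and only if $m'=m$ or $m'\leq m-m^*$.
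\item There is a randomisation, not depending on $x$, which splits $R$ into $J$ independent and identically distributed summands if and only if $J\leq m\bigl(1+\frac{2c}{K-1}\bigr)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m_1,\ldots,m_J$ be admissible with sum $m$, and let $R_j\sim\logdir_c(m_j,x)$ be independent. Their sum has law $\logdir_c(m,x)$. Their joint density with respect to $\bigotimes_j\nu_{m_j}$ is a function of that sum, so their conditional law given the sum does not depend on $x$. With Theorem~\ref{thm:main}, this proves that both conditions are sufficient.

For necessity, fix $x_0\in\R_+^K$ and take expectations under $x_0$. In the first case, let $R'$ be the output of the randomisation. The likelihood ratio of $R'$ is the conditional expectation of that of $R$, which gives, almost surely,
\[
\E\bigl[e^{-\inner{R-R'}{x-x_0}}\bigm|R'\bigr]=\bigl(\B_c(x)/\B_c(x_0)\bigr)^{m-m'}.
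\]
Using a regular conditional distribution, choose a value of $R'$ for which this holds at all rational $x\in\R_+^K$. The left-hand side is convex in $x$, hence finite and continuous on $\R_+^K$, so the identity holds for all $x$. Thus $m-m'$ is admissible. In the second case, a summand $R_1$ satisfies $\E[e^{-\inner{R_1}{x-x_0}}]=(\B_c(x)/\B_c(x_0))^{m/J}$, so $m/J$ is admissible. Theorem~\ref{thm:main} gives the two conditions.
\end{proof}
For example, three Dirichlet observations with all parameters unknown can be split, without loss of information, into two independent and identically distributed halves. A single observation can be split in that way exactly when $c\geq\frac{K-1}{2}$.

Finally, the classical factorisation of independent Gamma variables into a Gamma variable and a Dirichlet vector extends to real $m$. For each $m>0$ there is a probability density $e_m$ on $\R_+$ with $\int_0^\infty z^{s-1}e_m(z)\dd z=\Gamma(s)^m$ for all $s>0$; these densities form Urbanik's semigroup (see~\cite{berg}). Let $\mathbf{Gamma}_m(s)$ be the distribution with density $z^{s-1}e_m(z)/\Gamma(s)^m$.
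\begin{theorem}
Let $m>0$, $x\in\R_+^K$, and let $z_k\sim\mathbf{Gamma}_m(x_k)$ be independent. The vector $z$ has the law of a product $\zeta y$, where $\zeta\sim\mathbf{Gamma}_m(\sum_kx_k)$ and $y$ is an independent random vector in $\R_+^K$, if and only if $m\geq1$. In that case $-\log y\sim\logdir_0(m,x)$.
\end{theorem}
\begin{proof}
By uniqueness of Mellin transforms, $z$ and $\zeta y$ have the same law if and only if, whenever $x+v\in\R_+^K$,
\[
\E\Bigl[\prod_ky_k^{v_k}\Bigr]=\frac{\prod_k\E[z_k^{v_k}]}{\E[\zeta^{\sum_kv_k}]}=\frac{\B(x+v)^m}{\B(x)^m}.
\]
This says that $m$ is admissible for $(K,0)$ and that $-\log y\sim\logdir_0(m,x)$. Apply Theorem~\ref{thm:main}.
\end{proof}

\end{document}
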